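\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\title{Newton-Based Stochastic Extremum Seeking with Delays:\\ A Short Proof of a Corrected Local Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Silva, Pellanda and Oliveira for Newton-based stochastic extremum seeking on a quadratic map with distinct input delays. The theorem is false as printed. Its infinite-horizon bounds can fail with probability one, and the inverse Hessian estimate can have a bias of order $\omega^{-1/2}$, where $\omega$ is the dither frequency. We give a short, self-contained proof of the theorem with these two points corrected. For small initial errors and large $\omega$, solutions approach each other exponentially, and their root-mean-square distance from a slightly shifted equilibrium decays to $O(1/\omega)$. Both estimates hold up to a random time that exceeds $e^{\gamma\omega^2}$ with probability tending to one, for some $\gamma>0$. The exponent $\omega^2$ cannot be improved in general. The proof covers all positive filter gains and uses no backstepping, Lyapunov functional or averaging theorem.
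\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) locates the optimum of an unknown map by perturbing its input and demodulating its output. In the Newton-based scheme of Ghaffari, Krsti\'c and Ne\v{s}i\'c \cite{GKN}, a Riccati filter estimates the inverse Hessian, so that the designer can assign the convergence rate. Liu and Krstic \cite{LK} developed a version with random perturbations.

Delays in the loop call for compensation. Oliveira, Krsti\'c and Tsubakino \cite{OKT} introduced predictor feedback for deterministic ESC, and Ru\v{s}iti et al.\ \cite{Rus} treated a single-input stochastic scheme with output delay. Silva, Pellanda and Oliveira \cite{SPO} proposed the multivariable stochastic Newton scheme with distinct input delays that is studied here. Their argument represents the delays by transport equations and applies a backstepping transformation and a Lyapunov--Krasovskii functional to the linearized average system. It returns to the random system through the averaging theorem of Katafygiotis and Tsarkov \cite{KT} and a stopping-time argument.

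Our aim is a simpler proof of their main result, \cite[Theorem~1]{SPO}. That result cannot be proved as printed: Section~\ref{sec:counter} gives counterexamples. We prove it with two changes, each forced by a counterexample. The infinite horizon becomes a horizon exponential in $\omega^2$, and the $O(1/\omega)$ estimate is centered at a point within $O(\omega^{-1/2})$ of the nominal equilibrium. Like the analysis in \cite{SPO}, our result is local in the initial state. It dispenses with the lower bound on the filter gains, and its explicit decay rate depends on neither the Hessian nor the delays.

The proof has three ingredients. First, the predictor integral is an increment of the estimation error, so the linear part of the loop contains no delay. Second, one integration by parts bounds the effect of the dither, path by path, by its integrals over windows of fixed length. Third, after centering, these integrals have Gaussian tails at scale $1/\omega$. Probability is used only for the dither, and the closed loop is treated deterministically.

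Each ingredient has a history. The first is an instance of Artstein's reduction \cite{Art}, and Espitia, Poveda and Krstic \cite{EPK} wrote the scalar deterministic Newton predictor in this form. Integration by parts is a classical device in averaging. Yang and Fridman \cite{YF1,YF2} used variation of constants in place of Lyapunov--Krasovskii functionals for gradient ESC with periodic dither. Our tail bound combines van der Corput's estimate \cite[Chapter~VIII]{Stein} with the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}; we derive the cases we need. Exponentially long residence times are familiar from Freidlin--Wentzell theory \cite{FW}, and Guay et al.\ \cite{Guay} obtain them, with mean-square bounds before exit, for ESC of plants with process noise. The finite-escape mechanism in our first counterexample was pointed out for periodic dither by McNamee, Nili Ahmadabadi and Krsti\'c \cite{MNK}.

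\bigskip
\noindent\textbf{Notation:} Single bars denote the Euclidean norm of a vector and the Frobenius norm of a matrix. For a vector signal $f$, we write $f^D(t)=[f_1(t-D_1)\ \cdots\ f_n(t-D_n)]^T$. Dots denote time derivatives, while primes label a second solution. The letter $C$ denotes positive constants that may change from line to line. They may depend on the map, the delays, the gains, the dither amplitudes and the chosen decay rate, but not on $\omega$, on time or on the sample path.

\section{Newton-Based Stochastic Extremum Seeking with Distinct Delays}

We recall the scheme of \cite{SPO}. The measured output is
\begin{equation}\label{eq:map}
y(t)=Q(\theta^D(t)),\qquad Q(\theta)=y^*+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*),
\end{equation}
where $y^*\in\R$, $\theta^*\in\R^n$ and $H=H^T<0$ are unknown. The delays $0\le D_1\le\dots\le D_n$ are known.

\subsection{System and Signals}

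The input is an estimate $\hat\theta$ plus a dither with nonzero amplitudes $a=[a_1\ \cdots\ a_n]^T$:
\begin{equation}\label{eq:dither}
\theta_i(t)=\hat\theta_i(t)+a_i\sin\eta_i(t),\qquad \eta_i(t)=\omega\pi\big(1+\sin W^i_{\omega t}\big).
\end{equation}
The $W^i$ are independent standard Brownian motions. They are started, from arbitrary points, early enough for $\eta^D(t)$ to be defined for all $t\ge0$. Thus
\[
w(t)=\big[W^1_{\omega(t-D_1)}\ \cdots\ W^n_{\omega(t-D_n)}\big]^T,\qquad t\ge0,
\]
is a Brownian motion in $\R^n$ with variance $\omega$ per unit time in each coordinate.

With $s_i=\sin\eta_i(t-D_i)$, the gradient and Hessian estimates are
\begin{equation}\label{eq:demod}
G_i=\frac{2}{a_i}s_i\,y,\qquad
\hat H_{ii}=\frac{16}{a_i^2}\Big(s_i^2-\frac12\Big)y,\qquad
\hat H_{ij}=\frac{4}{a_ia_j}s_is_j\,y\quad(i\ne j).
\end{equation}
The inverse Hessian is estimated by
\begin{equation}\label{eq:ric}
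\dot\Gamma=\omega_r\Gamma-\omega_r\Gamma\hat H\Gamma,\qquad\omega_r>0.
\end{equation}

\subsection{Predictor Feedback and Error State}

For gains $c_i,k_i>0$, the filtered predictor feedback is
\begin{equation}\label{eq:pred}
\dot{\hat\theta}=U,\qquad
\dot U_i=-c_iU_i-c_ik_i\Big[(\Gamma G)_i+\int_{t-D_i}^tU_i(\sigma)\,d\sigma\Big].
\end{equation}
Put $\tilde\theta=\hat\theta-\theta^*$, $\vartheta=\tilde\theta^D$, $\tilde\Gamma=\Gamma-H^{-1}$ and $X=(\tilde\theta,U,\tilde\Gamma)$. We measure the state at time $t$ by the norm used in \cite{SPO}:
\[
\|X\|_t^2=|\tilde\Gamma(t)|^2+|\vartheta(t)|^2+|U(t)|^2+\sum_{i=1}^n\int_{t-D_i}^tU_i(\sigma)^2\,d\sigma .
\]
An initial state consists of deterministic values $\tilde\Gamma(0)$, $\vartheta(0)$, $U(0)$ and histories $U_i\in L^2[-D_i,0]$. For each dither path, the method of steps gives a unique maximal solution, which continues as long as it stays bounded.

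For large $c_i$ and $\omega$, \cite[Theorem~1]{SPO} asserts that there is a unique exponentially stable solution, that
\begin{equation}\label{eq:old1}
\limsup_{t\to\infty}\big(\E\|X\|_t^2\big)^{1/2}\le O(1/\omega),
\end{equation}
and that each of the bounds
\begin{equation}\label{eq:old2}
\limsup_{t\to\infty}|\theta(t)-\theta^*|\le O(|a|+1/\omega),\qquad
\limsup_{t\to\infty}|y(t)-y^*|\le O(|a|^2+1/\omega^2)
\end{equation}
holds with probability tending to one as $\omega\to\infty$.

\section{Stability Analysis}

The corrected statement is as follows. Let $-\lambda_0$ be the largest real part of a root of
\begin{equation}\label{eq:poly}
(s+\omega_r)\prod_{i=1}^n\big(s^2+c_is+c_ik_i\big).
\end{equation}
Each factor has degree at most two and positive coefficients, so $\lambda_0>0$.

\begin{theorem}\label{thm}
Consider \eqref{eq:map}--\eqref{eq:pred} with any delays and any $c_i,k_i,\omega_r>0$, and let $0<\lambda<\lambda_0$. There exist $r,L>0$, independent of $a$, and $\omega^*,\gamma,t_0,C>0$ with the following property. For every $\omega\ge\omega^*$ there are a deterministic constant state $X_\omega=(\tilde\theta_\omega,0,\tilde\Gamma_\omega)$ and a random time $\tau$, determined by the dither alone, such that
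\begin{equation}\label{eq:tau}
|X_\omega|\le C\omega^{-1/2},\qquad \Pb\big\{\tau>e^{\gamma\omega^2}\big\}\ge1-Ce^{-\gamma\omega^2},
\end{equation}
and every solution with $\|X\|_0\le r$ satisfies the following.
\begin{enumerate}
\item[(i)] It exists and is unique on $[0,\tau)$. If $X'$ is another solution with the same dither and $\|X'\|_0\le r$, then
\[
\|X-X'\|_t\le Le^{-\lambda t}\|X-X'\|_0,\qquad 0\le t<\tau .
\]
\item[(ii)] For every $t\ge0$,
\[
\Big(\E\big\{\|X-X_\omega\|_t^2\,\mathbf 1_{\{t<\tau\}}\big\}\Big)^{1/2}\le Le^{-\lambda t}\|X-X_\omega\|_0+\frac C\omega .
\]
\item[(iii)] For $t_0\le t<\tau$,
\[
|\theta(t)-\theta^*|\le2|a|,\qquad |y(t)-y^*|\le2|H|\,|a|^2 .
\]
\end{enumerate}
In particular, the bounds in (iii) hold on all of $[t_0,e^{\gamma\omega^2}]$ with probability tending to one as $\omega\to\infty$. If $\omega$ is an integer, then $\tilde\theta_\omega=0$.
\end{theorem}

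Sections~\ref{sec:loop}--\ref{sec:end} contain the proof.

\subsection{The Closed Loop as a Perturbed Delay-Free System}\label{sec:loop}

For fixed $\vartheta$, the output is
\[
y=y^*+\tfrac12\vartheta^TH\vartheta+\sum_ia_is_i(H\vartheta)_i+\tfrac12\sum_{i,j}a_ia_jH_{ij}s_is_j .
\]
Hence $G$ and $\hat H$ are trigonometric polynomials of degree at most four in $\eta^D$, with coefficients polynomial in $\vartheta$. The means of $\sin,\sin^2,\sin^3,\sin^4$ over a period are $0,\frac12,0,\frac38$. By \eqref{eq:demod}, the constant terms of $G$ and $\hat H$ are therefore $H\vartheta$ and $H$. We collect the other harmonics in the vector
\[
\zeta(t)=\big(\cos(m\cdot\eta^D(t)),\ \sin(m\cdot\eta^D(t))\big)_{m\in\mathbb Z^n,\ 0<|m_1|+\dots+|m_n|\le4}.
\]

The integral in \eqref{eq:pred} equals $\tilde\theta_i-\vartheta_i$, while $\Gamma H\vartheta=\vartheta+\tilde\Gamma H\vartheta$. The two terms $\pm\vartheta_i$ cancel, leaving the exact equations
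\begin{align*}
\dot{\tilde\theta}_i&=U_i,\\
\dot U_i&=-c_ik_i\tilde\theta_i-c_iU_i-c_ik_i(\tilde\Gamma H\vartheta)_i-c_ik_i\big(\Gamma(G-H\vartheta)\big)_i,\\
\dot{\tilde\Gamma}&=-\omega_r\tilde\Gamma-\omega_r\tilde\Gamma H\tilde\Gamma-\omega_r\Gamma(\hat H-H)\Gamma .
\end{align*}
With $Y=(X,\vartheta)$, they read
\begin{equation}\label{eq:sys}
\dot X=AX+R(Y)+B(Y)\zeta(t).
\end{equation}
The eigenvalues of the matrix $A$ are the roots of \eqref{eq:poly}, the map $R$ is homogeneous quadratic, and $B$ is polynomial. None of them depends on $\omega$, and only $B$ depends on $a$.

We also need to compare norms. Consider any trajectory with $\dot{\tilde\theta}=U$, such as a difference of two solutions. The Cauchy--Schwarz inequality gives a constant $\kappa$, depending only on $n$ and the delays, such that
\begin{equation}\label{eq:norms}
|Y(t)|\le\kappa\|X\|_t,\qquad
\|X\|_t\le\kappa\Big(\mathbf 1_{\{t<D_n\}}\|X\|_0+\max_{(t-D_n)^+\le\sigma\le t}|X(\sigma)|\Big).
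\end{equation}

\subsection{Pathwise Comparison of Solutions}

In this subsection, an \emph{input} for \eqref{eq:sys} is any measurable function $\zeta$ with entries in $[-1,1]$. Given a window length $T$, define
\[
[\zeta]_j=\max_{jT\le t\le(j+1)T}\Big|\int_{jT}^t\zeta(\sigma)\,d\sigma\Big|,\qquad j=0,1,\dots
\]

\begin{lemma}\label{lem:det}
There exist $T,L,r>0$, independent of $a$, and $C,\delta>0$ with the following property. Let $X,X'$ solve \eqref{eq:sys} with inputs $\zeta,\zeta'$, where $\zeta'$ is either constant or equal to $\zeta$. Suppose that $\|X\|_0,\|X'\|_0\le r$ and that $[\zeta]_j,[\zeta']_j\le\delta$ for all $j<J$, where $J\in\mathbb N\cup\{\infty\}$. Then both solutions exist on $[0,JT)$, and on this interval
\begin{equation}\label{eq:comp}
\|X-X'\|_t\le Le^{-\lambda t}\|X-X'\|_0+C\sum_{0\le j\le t/T}e^{-\lambda(t-jT)}[\zeta-\zeta']_j .
\end{equation}
\end{lemma}

\begin{proof}
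Put $\Delta=X-X'$ and $E(t)=\Delta(t)-e^{At}\Delta(0)$, and fix $\mu\in(\lambda,\lambda_0)$. Since $|e^{At}|=O(e^{-\mu t})$, \eqref{eq:norms} gives $L_0\ge1$, independent of $a$, such that
\begin{equation}\label{eq:lin}
\|\Delta\|_t\le L_0\Big(e^{-\mu t}\|\Delta\|_0+\max_{[0,t]}|E|\Big).
\end{equation}
Choose $T$ with $L_0e^{-\mu T}\le\frac12e^{-\lambda T}$. Assume for now that $\|X\|_t,\|X'\|_t\le\rho$ on an interval $[0,t_1]\subset[0,JT)$, where $\rho\le1$ is chosen below.

\emph{One window.} Let $t_1\le T$ and $M=\max_{t\le t_1}\|\Delta\|_t$. By variation of constants,
\[
E(t)=\int_0^te^{A(t-\sigma)}\Big\{\big(R(Y)-R(Y')\big)+B(Y)(\zeta-\zeta')+\big(B(Y)-B(Y')\big)\zeta'\Big\}\,d\sigma .
\]
Because $R$ is quadratic, the first term contributes at most $C_0\rho M$, with $C_0$ independent of $a$. For the other two we use integration by parts in the form
\begin{equation}\label{eq:ibp}
\Big|\int_0^tg\,\xi\,d\sigma\Big|\le\Big(|g(t)|+\int_0^t|\dot g|\,d\sigma\Big)[\xi]_0,\qquad t\le T .
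\end{equation}
Equation \eqref{eq:sys} and $\dot\vartheta=U^D$ give $\int_0^{t_1}(|\dot Y|+|\dot Y'|)\le C$. So the second term contributes at most $C[\zeta-\zeta']_0$.

The third term contributes at most $C\delta M$. If $\zeta'$ is constant, this holds because $|\zeta'|\le\delta/T$. If $\zeta'=\zeta$, subtracting the two equations gives $\int_0^{t_1}|\dot Y-\dot Y'|\le CM$. The function $B(Y)-B(Y')$ has derivative
\[
\nabla B(Y)(\dot Y-\dot Y')+\big(\nabla B(Y)-\nabla B(Y')\big)\dot Y',
\]
so both its size and its total variation are at most $CM$, and \eqref{eq:ibp} applies.

These constants do not depend on $\rho$ or $\delta$. Substituting in \eqref{eq:lin} yields
\[
\|\Delta\|_t\le L_0e^{-\mu t}\|\Delta\|_0+\epsilon M+C[\zeta-\zeta']_0,\qquad \epsilon=L_0(C_0\rho+C\delta).
\]
Choose $\rho$, independently of $a$, and then $\delta$, so that $\epsilon\le e^{-\lambda T}/(4L_0)$. Maximizing over $t$, and then taking $t=T$ when $t_1=T$, we obtain
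\begin{equation}\label{eq:step}
M\le2L_0\|\Delta\|_0+C[\zeta-\zeta']_0,\qquad
\|\Delta\|_T\le e^{-\lambda T}\|\Delta\|_0+C[\zeta-\zeta']_0 .
\end{equation}

\emph{All windows.} For general $t_1$, apply the second inequality in \eqref{eq:step} on each complete window and the first on the remaining piece. This proves \eqref{eq:comp} on $[0,t_1]$ with $L=2L_0e^{\lambda T}$.

It remains to justify the bound $\rho$. Comparison with the solution $X'=0$, $\zeta'=0$ gives
\begin{equation}\label{eq:trap}
\|X\|_t\le Lre^{-\lambda t}+C\delta
\end{equation}
for as long as the norm has not exceeded $\rho$. Take $r=\rho/(4L)$ and reduce $\delta$ so that $C\delta\le\rho/4$. The right side of \eqref{eq:trap} is then at most $\rho/2$. By continuity, $\|X\|_t$ never reaches $\rho$ before time $JT$, so $X$ exists on $[0,JT)$. The same holds for $X'$.
\end{proof}

\subsection{Gaussian Tails for the Integrals of the Dither}

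The actual input $\zeta(t)$ is a function of $w(t)$ that is $2\pi$-periodic in each coordinate. Let $b=b(\omega)$ be the mean of this function over $[0,2\pi]^n$.

\begin{lemma}\label{lem:prob}
For all $\omega\ge1$, $j\ge0$ and $u\ge0$,
\[
|b|\le C\omega^{-1/2},\qquad \Pb\big\{[\zeta-b]_j>u/\omega\big\}\le Ce^{-u^2/C}.
\]
\end{lemma}

\begin{proof}
For $p\in\mathbb Z$, let $g_p(v)=\exp(\mathrm ip\pi\omega(1+\sin v))$ and let $\bar g_p$ be its mean over a period. If $p\ne0$, then
\begin{equation}\label{eq:vdc}
\Big|\int_0^xg_p(v)\,dv\Big|\le C\omega^{-1/2},\qquad0\le x\le2\pi .
\end{equation}
Indeed, the part of $[0,x]$ where $|\cos v|<\omega^{-1/2}$ has length at most $2\pi\omega^{-1/2}$. The rest consists of at most three intervals. On each of them, write $g_p\,dv=dg_p/(\mathrm ip\pi\omega\cos v)$ and integrate by parts, noting that $1/\cos v$ has size and total variation at most $2\omega^{1/2}$.

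The entries of $\zeta$ are the real and imaginary parts of $\prod_ig_{m_i}(w_i)$ with $m\ne0$, so \eqref{eq:vdc} gives the bound on $b$. It also shows that the periodic functions $h_p(x)=\int_0^x(g_p-\bar g_p)\,dv$ are bounded by $C\omega^{-1/2}$; note that $h_0=0$. By telescoping,
\[
\prod_ig_{m_i}(w_i)-\prod_i\bar g_{m_i}
=\sum_i\frac{\partial}{\partial w_i}\Big(h_{m_i}(w_i)\prod_{l<i}\bar g_{m_l}\prod_{l>i}g_{m_l}(w_l)\Big).
\]
Thus each entry of $\zeta-b$ equals $\dv F(w)$ for a smooth periodic real vector field with $|F|\le C\omega^{-1/2}$.

Suppose first that $j=0$ and that $w(0)$ is uniform modulo $2\pi$. Then $\hat w(t)=w(T-t)$ has the same law as $w$, modulo $2\pi$. The It\^o integrals
\[
I(t)=\int_0^tF(w)\cdot dw,\qquad \hat I(t)=\int_0^tF(\hat w)\cdot d\hat w
\]
are martingales, each in its own filtration, with quadratic variation at most $\omega T\max|F|^2\le C$. The left-endpoint Riemann sums of $F(w)\cdot dw$ on $[0,t]$ converge in probability to $I(t)$. The right-endpoint sums converge to $\hat I(T-t)-\hat I(T)$. Their difference converges to the covariation $\sum_i\langle F_i(w),w_i\rangle_t$, so
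\[
\omega\int_0^t\dv F(w)\,d\sigma=\hat I(T-t)-\hat I(T)-I(t),\qquad0\le t\le T .
\]
A continuous martingale that starts at zero and has quadratic variation at most $q$ leaves $[-u,u]$ with probability at most $2e^{-u^2/(2q)}$ \cite[Chapter~IV]{RY}. Applying this to $I$ and $\hat I$, for each entry of $\zeta$, proves the tail bound in this case.

In general, $w(jT+1/\omega)$ is $w(jT)$ plus an independent standard Gaussian vector. Its density modulo $2\pi$ is therefore bounded by a constant depending only on $n$. So the bound just proved holds, up to a constant factor, on the window that starts at $jT+1/\omega$. The omitted interval of length $1/\omega$ adds at most $C/\omega$ to $[\zeta-b]_j$, which only changes the constant.
\end{proof}

\subsection{Exponential Stability and Practical Convergence}\label{sec:end}

Take $T,L,r,\delta$ from Lemma~\ref{lem:det}. Reduce $\delta$ and choose $t_0$ so that the right side of \eqref{eq:trap} is at most $|a|/\kappa$ for $t\ge t_0$. Define
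\[
\tau=T\inf\{j\ge0:[\zeta]_j>\delta\}.
\]
For large $\omega$ we have $T|b|\le\delta/2$. Lemma~\ref{lem:prob} with $u=\omega\delta/2$ then gives $\gamma>0$ such that
\begin{equation}\label{eq:bad}
\Pb\{[\zeta]_j>\delta\}\le Ce^{-2\gamma\omega^2}.
\end{equation}
Summing over $j\le e^{\gamma\omega^2}/T$ proves the bound on $\tau$ in \eqref{eq:tau}.

Next, consider the algebraic equation $AX+R(Y)+B(Y)b=0$ with $\vartheta=\tilde\theta$. At $(X,b)=(0,0)$ its Jacobian in $X$ is the invertible matrix $A$. For large $\omega$, the implicit function theorem gives a solution with $|X_\omega|\le C|b|\le C\omega^{-1/2}\le r$. The first block of the equation says that $U=0$. Hence $X_\omega$ is a constant solution of \eqref{eq:sys} with input $b$.

We now apply Lemma~\ref{lem:det} three times, with $J=\tau/T$.
\begin{enumerate}
\item[(i)] Take $\zeta'=\zeta$. The sum in \eqref{eq:comp} vanishes.
\item[(ii)] Take $X'=X_\omega$ and $\zeta'=b$. Lemma~\ref{lem:prob} gives $(\E[\zeta-b]_j^2)^{1/2}\le C/\omega$. Apply Minkowski's inequality to \eqref{eq:comp} and sum the geometric series.
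\item[(iii)] Take $X'=0$ and $\zeta'=0$. By \eqref{eq:trap} and \eqref{eq:norms}, both $|\tilde\theta(t)|$ and $|\vartheta(t)|$ are at most $|a|$ for $t_0\le t<\tau$. So $\theta(t)$ and $\theta^D(t)$ are within $2|a|$ of $\theta^*$, and \eqref{eq:map} bounds the output.
\end{enumerate}

Finally, the second block of the equilibrium equation says that $(H^{-1}+\tilde\Gamma_\omega)\bar G=0$, where $\bar G$ is the mean of $G$ over $w\in[0,2\pi]^n$ at $\vartheta=\tilde\theta_\omega$. Thus $\bar G=0$ for large $\omega$. If $\omega$ is an integer, then $s_i=(-1)^\omega\sin(\pi\omega\sin w_i)$ is odd in $w_i$. It follows that $\bar G=2\nu H\tilde\theta_\omega$, where $\nu>0$ is the common mean of the $s_i^2$. Hence $\tilde\theta_\omega=0$, and Theorem~\ref{thm} is proved. \qed

\begin{remark}
The proof keeps $\|X\|_t\le\rho$ before time $\tau$, and $\rho$ can be taken as small as we wish. For small $|a|$, it therefore also covers maps that have the form \eqref{eq:map} only near $\theta^*$.
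\end{remark}

\begin{remark}\label{rem:grow}
A growing frequency restores the infinite horizon. Suppose that $\eta^D(t)$ is generated with frequency $\omega+j$ for $jT\le t<(j+1)T$. Lemma~\ref{lem:prob} concerns one window at a time, so \eqref{eq:bad} gives $\Pb\{\tau<\infty\}\le C\sum_je^{-2\gamma(\omega+j)^2}\to0$. The proofs of (i) and (iii) are unchanged. For this modified dither and $\|X\|_0\le r$, the bounds \eqref{eq:old2} thus hold as printed, with probability tending to one.
\end{remark}

\section{Counterexamples}\label{sec:counter}

This section shows that both changes to the statement are necessary. It is not used in the proof of Theorem~\ref{thm}. The argument in \cite{SPO} breaks down at two places. Its Section~3.7 requires the random perturbation to vanish at the origin, whereas $B(0)\ne0$ in \eqref{eq:sys}. Its Section~3.8 passes from long finite intervals to $t\to\infty$ at fixed $\omega$.

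\subsection{Failure on the Infinite Horizon}

\begin{proposition}\label{prop:escape}
Let \eqref{eq:map} hold on all of $\R^n$, with any delays, any positive gains and $\omega\ge1$. Fix an initial state with $\Gamma(0)$ symmetric and negative definite, for example the one with $\|X\|_0=0$.
\begin{enumerate}
\item[(a)] If $y^*\ne0$, the probability that the solution is global and $\limsup_{t\to\infty}|y-y^*|<|y^*|$ is zero.
\item[(b)] If $y^*<0$, the probability that the solution is global with bounded output is zero. Moreover, the solution escapes in finite time with positive probability.
\item[(c)] If $y^*<0$, there is $\gamma'>0$ such that the probability that $\|X\|_t\le1$ on all of $[0,e^{\gamma'\omega^2}]$ tends to zero as $\omega\to\infty$.
\end{enumerate}
\end{proposition}

For $y^*<0$, part (b) shows that both events in \eqref{eq:old2} have probability zero, whatever the implied constants. It also shows that the expectation in \eqref{eq:old1} is undefined for large $t$. Part (c) shows that the exponent $\omega^2$ in \eqref{eq:tau} is sharp.

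\begin{proof}
Let $P$ solve $\dot P=\omega_r(\hat H-P)$ with $P(0)=\Gamma(0)^{-1}$. The matrix $Z=P\Gamma-I_n$ satisfies $\dot Z=-\omega_rZ\hat H\Gamma$ and $Z(0)=0$, so $Z\equiv0$. As long as the solution exists, $P$ is therefore symmetric and invertible. By continuity it stays negative definite, and in particular $P_{11}<0$. On the other hand, if $P_{11}(t)\ge-p$ and $\hat H_{11}\ge\beta>0$ on $[t,t+\ell]$, then
\begin{equation}\label{eq:cross}
P_{11}(t+\ell)\ge\beta-(p+\beta)e^{-\omega_r\ell}>0
\end{equation}
once $\ell$ is large in terms of $p$ and $\beta$. The solution cannot survive such an interval.

As $w_1$ ranges over the circle, $s_1^2$ takes both values $0$ and $1$. So there is an open arc $\mathcal I$ on which $(s_1^2-\frac12)\operatorname{sign}y^*>\frac14$. For each $\ell$, the conditional probability that $w_1$ stays in $\mathcal I$ throughout $[t+1,t+1+\ell]$, given its past up to $t$, has a positive lower bound. Almost surely, therefore, $w_1$ makes arbitrarily long stays in $\mathcal I$ at arbitrarily late times.

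On the event in (a), the output is bounded and $y\operatorname{sign}y^*$ is eventually bounded below by a positive number. The same holds on the first event in (b), because $y\le y^*<0$. In both cases $P_{11}$ is bounded, and $\hat H_{11}\ge\beta$ for some $\beta>0$ during all late stays in $\mathcal I$. This contradicts \eqref{eq:cross}, so both events are null.

Now let $y^*<0$, so that $\hat H_{11}\ge\beta:=4|y^*|/a_1^2$ whenever $w_1\in\mathcal I$. Suppose that the solution is almost surely global. For some $p$, the event $\{P_{11}(1)\ge-p,\ w_1(1)\in\mathcal I\}$ has positive probability. By the Markov property, it is followed with positive probability by a stay in $\mathcal I$ of the length required in \eqref{eq:cross}. This contradiction completes (b).

For (c), take $\mathcal I=\{v:|v+\pi/2|<\frac12\omega^{-1/2}\}$. On this arc $0\le\pi\omega(1+\sin v)\le\pi/8$, so $s_1^2<\frac14$. While the norm of the state stays at most one, $y$ and $P_{11}$ are bounded uniformly in $\omega$. Hence one length $\ell$ works in \eqref{eq:cross} for all $\omega$. Given the past up to $t$, the point $w_1(t+1)$ lies in the middle half of $\mathcal I$ with probability at least $\omega^{-1/2}/C$. By scaling, the chance that it then stays in $\mathcal I$ for time $\ell$ is at least the chance that a standard Brownian motion stays in $(-\frac14,\frac14)$ for time $\ell\omega^2$. The product is at least $e^{-C_1\omega^2}$ for some constant $C_1$. The probability that $\|X\|_t\le1$ up to time $J(\ell+1)$ is thus at most $(1-e^{-C_1\omega^2})^J$. Take $\gamma'=2C_1$.
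\end{proof}

The differential given for $\eta_i$ in \cite[(15)]{SPO} omits the prefactor $\omega$ of the definition \cite[(14)]{SPO}, which we have followed in \eqref{eq:dither}. The proofs of (a) and (b) apply with or without this prefactor.

\subsection{Bias of the Inverse Hessian Estimate}

\begin{proposition}
Let $n=1$ and $y^*=0$. As $\omega\to\infty$ through the integers,
\[
\tilde\Gamma_\omega=\frac{\sqrt2-1/2}{\pi H\sqrt\omega}+O(1/\omega).
\]
Consequently, Theorem~\ref{thm}(ii) is false if $X_\omega$ is replaced by $0$.
\end{proposition}

\begin{proof}
Here $\tilde\theta_\omega=0$. At $\vartheta=0$, \eqref{eq:demod} gives $\hat H=H(1-2\cos2\eta^D+\cos4\eta^D)$. By the last block of the equilibrium equation, the inverse of $H^{-1}+\tilde\Gamma_\omega$ is the mean of this expression over $w$, namely
\[
H\big(1-2J_0(2\pi\omega)+J_0(4\pi\omega)\big),\qquad J_0(x)=\frac1{2\pi}\int_0^{2\pi}\cos(x\sin v)\,dv .
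\]
The formula follows from the classical expansion $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$. Together with Theorem~\ref{thm}(ii) and \eqref{eq:tau}, it shows that $(\E\{|\tilde\Gamma(t)|^2\mathbf 1_{\{t<\tau\}}\})^{1/2}$ has exact order $\omega^{-1/2}$ for $\omega\le t\le e^{\gamma\omega^2}$.
\end{proof}

\section{Conclusion}

The Newton-based predictor loop of \cite{SPO} is a stable delay-free linear system, perturbed by quadratic terms and by finitely many harmonics of the dither. One deterministic comparison and one tail bound give its local stability and accuracy, for all constant delays and positive gains, when $\omega$ is large. These conclusions hold with high probability for a time exponential in $\omega^2$, and the $O(1/\omega)$ estimate is centered at a shifted equilibrium. Neither qualification can be removed in general.

\medskip
\noindent\textbf{Future Directions:} Lemma~\ref{lem:det} uses only the boundedness and the window integrals of the harmonics. It would be useful to design random dithers of fixed bandwidth for which these integrals are small on every path. Such dithers would give infinite-horizon guarantees without the growing frequency of Remark~\ref{rem:grow}.

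\end{document}
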